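\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator{\fr}{frac}

\title{\LARGE \bf A One-Message Proof of Confidentiality for Masked Push-Sum on Time-Varying Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average consensus lets a network compute the mean of its members' values, but the messages involved may reveal those values. Gao and Wang proposed a push-sum algorithm for time-varying directed graphs whose first iterations exchange uniform random masks modulo one. Their main theorem concerns two agents, outside an honest-but-curious coalition, that share a link during those iterations: changing their initial values while keeping their sum does not affect the distribution of the coalition's observations. This paper gives a short proof of that theorem. We shift one mask and obtain two executions in which the coalition observes exactly the same numbers. The proof needs no incidence matrix, density, or conditional independence argument, and it allows the coalition to see every transmitted number except that mask. For bounded initial values and the original connectivity assumptions, we also give short proofs of geometric convergence and of a converse. A hand-computed example illustrates the argument.
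\end{abstract}

\section{Introduction}

Average consensus is a basic operation in distributed computation. Each of $N$ agents holds a number, and all of them must learn the mean by talking only to their neighbors. On directed graphs that need not be balanced, the standard solution is push-sum \cite{kempe,benezit}. Its very first messages, however, tell each agent the numbers held by its in-neighbors.

Several remedies are known. Differential privacy \cite{huang,nozari} protects the initial values with noise, at some cost in accuracy. Noise that cancels over time \cite{manitara,mo} retains the exact mean. Another approach has neighbors exchange uniform masks that cancel in a modular sum. It appears in Chaum's dining cryptographers protocol \cite{chaum} and in the private summation protocols of \cite{kreitz,abbe}. Gupta, Katz, and Chopra developed it for consensus on a fixed undirected graph, for bounded integer inputs \cite{gkc1} and bounded real inputs \cite{gkc2}. Gao and Wang \cite{gw} combined it with push-sum on time-varying directed graphs. Their main result \cite[Theorem 2]{gw} is that one honest neighbor, met once while masks are being exchanged, gives an agent information-theoretic confidentiality against honest-but-curious adversaries.

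The proof in \cite{gw}, like the closest proofs known to us \cite{gkc1,gkc2}, determines the distribution of the masked states. It expresses them through an incidence matrix, shows that they are uniform subject to a constraint on their sum, and then passes to the adversaries' observations by conditioning. In \cite{gkc1,gkc2}, uniformity comes from the rank of the incidence matrix and an induction over edges. In \cite{gw}, it comes from splitting both agents and edges into three classes, and a chain of conditional density factorizations then handles the two phases of the algorithm and its two state variables.

This paper proves the theorem without determining that distribution. If an amount $\delta$ of initial state is moved from the sender of a mask to its receiver, lowering the mask by $\delta$ modulo one undoes the move, and the lowered mask is still uniform. The ingredients are not new. Invariance of a uniform variable under shifts is the principle of the one-time pad \cite{shannon} and a standard device in cryptography. Comparing two executions that differ at an agent and an honest neighbor is the method of an earlier preprint of Gao and Wang \cite{gwearly}. There it is applied to a different algorithm, rescales several weights, and shows only that the same observations are \emph{possible} under both inputs. Our contribution is to observe that, for the algorithm of \cite{gw}, a single shift matches the two executions for all time and preserves probability, so that it proves the whole theorem.

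The new proof is that of Theorem \ref{thm_conf}. It uses only identity (\ref{eq_balance}) and can be read directly after Section III-A. We also reprove the other two theorems of \cite{gw} under their original assumptions, with a slightly better convergence rate (Theorem \ref{thm_conv}) and with groups of agents in place of a single agent in the converse (Theorem \ref{thm_leak}). Neither is used in the confidentiality proof.

\section{Preliminaries and Problem Formulation}

\subsection{Graph Representation}

We keep the notation of \cite{gw}. The agents form the set $\mathcal{V}=\{1,\ldots,N\}$, with $N\geq3$. A sequence of directed graphs $(\mathcal{V},\mathcal{E}(k))$, $k\geq0$, without self-loops is fixed in advance, and $(i,j)\in\mathcal{E}(k)$ means that $j$ transmits to $i$ at iteration $k$. We write $\mathcal{N}_i^{in}(k)$ and $\mathcal{N}_i^{out}(k)$ for the in-neighbors and out-neighbors of $i$, and $\mathcal{E}_\infty$ for the edges that occur infinitely often.

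\begin{Assumption}\label{as_conn}
The graph $(\mathcal{V},\mathcal{E}_\infty)$ is strongly connected.
\end{Assumption}

\begin{Assumption}\label{as_T}
For some integer $T\geq1$, any $T$ consecutive edge sets together contain $\mathcal{E}_\infty$.
\end{Assumption}

Each agent knows its current out-degree, as is needed to run the algorithms below.

\subsection{The Conventional Push-Sum}

Let $\mathbf{x}^0=[x_1^0,\ldots,x_N^0]^T$ collect the initial values, and let $\bar{x}^0$ be their mean. Push-sum starts from $\mathbf{s}(0)=\mathbf{x}^0$ and $\mathbf{w}(0)=\mathbf{1}$, and at each iteration multiplies both vectors by the same column-stochastic matrix $[p_{ij}]$. Agent $i$ estimates $\bar{x}^0$ by $s_i(k)/w_i(k)$. The first message from $j$ to $i$ is the pair $(p_{ij}x_j^0,\,p_{ij})$, which discloses $x_j^0$.

\subsection{Problem Formulation}

\begin{Assumption}\label{as_bound}
The vector $\mathbf{x}^0$ lies in $[a,b]^N$, where $a<b$ are public parameters.
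\end{Assumption}

\begin{Definition}\label{def_view}
A \emph{coalition} is a set $\mathcal{A}\subset\mathcal{V}$ of honest-but-curious agents: they run the algorithm correctly and pool their records. The other agents are \emph{honest}. The \emph{information set} $\mathcal{I}$ lists, for every iteration $k\geq0$, the states and weights of the members of $\mathcal{A}$ and every number they send, keep, or receive. The graphs and the parameters of the algorithm are public.
\end{Definition}

\begin{Definition}\label{def_ind}
Two initial vectors are \emph{indistinguishable} to $\mathcal{A}$ if they give the whole sequence $\mathcal{I}$ the same probability distribution.
\end{Definition}

In \cite[Definition 2]{gw}, the value $x_i^0$ is called confidential if altering it, with the total of the honest values held fixed, gives an indistinguishable vector. That wording leaves open which agents absorb the alteration. The proof in \cite{gw} specifies that the honest neighbor of $i$ does, and Theorem \ref{thm_conf} contains exactly the assertion established there. Corollary \ref{cor_comp} permits more general alterations. Section IV shows that some restriction on them is necessary.

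\section{The Confidentiality Algorithm and Its Analysis}

We first recall the algorithm of \cite{gw}, and then treat its convergence and its confidentiality in turn.

\subsection{Confidential Average Consensus Algorithm}

Fix an integer $K\geq0$ and a number $\varepsilon\in(0,1)$ small enough for step 2a) to be feasible. Write $\fr(y)=y-\lfloor y\rfloor$.

\medskip
\noindent\rule{\columnwidth}{0.5pt}
\noindent\textbf{Algorithm 1: Masked push-sum (Gao and Wang \cite{gw})}

\vspace{-0.2cm}\noindent\rule{\columnwidth}{0.5pt}
\begin{enumerate}
\item Agent $j$ starts from $w_j(0)=1$ and
\begin{equation}\label{eq_init}
s_j(0)=\frac{1}{N^2}+\frac{(N-2)(x_j^0-a)}{(b-a)N^2}.
\end{equation}
\item At iteration $k$, agent $j$ proceeds as follows.
\begin{enumerate}
\item It draws weights $p_{mj}(k)>\varepsilon$, $m\in\mathcal{N}_j^{out}(k)\cup\{j\}$, with sum one, and puts $\Delta w_{mj}(k)=p_{mj}(k)w_j(k)$.
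\item If $k\leq K$, it draws a \emph{mask} $\Delta s_{mj}(k)$ uniformly from $[0,1)$ for each out-neighbor $m$, and keeps
\[
\Delta s_{jj}(k)=\fr\Big(s_j(k)-\sum_{m\in\mathcal{N}_j^{out}(k)}\Delta s_{mj}(k)\Big).
\]
If $k>K$, it puts $\Delta s_{mj}(k)=p_{mj}(k)s_j(k)$ for $m\in\mathcal{N}_j^{out}(k)\cup\{j\}$.
\item It transmits $\Delta s_{mj}(k)$ and $\Delta w_{mj}(k)$ to each out-neighbor $m$.
\item It obtains $w_j(k+1)$ and $s_j(k+1)$ by summing $\Delta w_{jn}(k)$ and $\Delta s_{jn}(k)$, respectively, over $n\in\mathcal{N}_j^{in}(k)\cup\{j\}$. If $k\leq K$, the second sum is replaced by its fractional part.
\end{enumerate}
\item The estimate of agent $j$ at time $k$ is
\[
\pi_j(k)=\frac{b-a}{N-2}\Big[N\fr\Big(\frac{Ns_j(k)}{w_j(k)}\Big)-1\Big]+a.
\]
\end{enumerate}
\vspace{-0.2cm}\rule{\columnwidth}{0.5pt}
\medskip

As in \cite{gw}, the masks are independent of one another and of the family of all weights, and the distribution of the weights does not depend on $\mathbf{x}^0$. Every entry of $\mathcal{I}$ is a Borel function of $\mathbf{x}^0$ and of finitely many masks and weights.

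Denote the net amount that agent $j$ receives at iteration $k$ by
\[
d_j(k)=\sum_{n\in\mathcal{N}_j^{in}(k)}\Delta s_{jn}(k)-\sum_{m\in\mathcal{N}_j^{out}(k)}\Delta s_{mj}(k).
\]
For $k\leq K$ this involves only masks, and steps 2b) and 2d) give $s_j(k+1)=\fr(s_j(k)+d_j(k))$. Therefore
\begin{equation}\label{eq_balance}
s_j(k+1)=\fr\Big(s_j(0)+\sum_{t=0}^{k}d_j(t)\Big),\quad 0\leq k\leq K.
\end{equation}

\subsection{Convergence Analysis}

Let $\mathbf{P}(k)=[p_{mj}(k)]$, with zeros where no weight is drawn. This matrix is column-stochastic. We have $\mathbf{w}(k+1)=\mathbf{P}(k)\mathbf{w}(k)$ for all $k$, and $\mathbf{s}(k+1)=\mathbf{P}(k)\mathbf{s}(k)$ for $k>K$. In particular, the entries of $\mathbf{w}(k)$ are positive and have sum $N$. Put $B=T(N-1)$ and $\beta=\varepsilon^B$. The next lemma combines a standard positivity bound \cite[Lemma 2]{nedic} with the classical contraction estimate for stochastic matrices \cite{seneta}.

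\begin{Lemma}\label{lem_mix}
Under Assumptions \ref{as_conn} and \ref{as_T}, for every $k\geq0$, all entries of $\mathbf{\Phi}=\mathbf{P}(k+B-1)\cdots\mathbf{P}(k)$ exceed $\beta$. Consequently $N\beta<1$, $w_j(k+B)\geq N\beta$ for all $j$, and
\[
\|\mathbf{\Phi}\mathbf{z}\|_1\leq(1-N\beta)\|\mathbf{z}\|_1\quad\text{whenever }\mathbf{1}^T\mathbf{z}=0.
\]
\end{Lemma}

{\it Proof}: Apply the factors one at a time to a coordinate vector. Its support never shrinks, since the diagonals are positive. As long as the support is not $\mathcal{V}$, some edge of $\mathcal{E}_\infty$ leaves it, so it grows within $T$ steps. After $B$ steps it equals $\mathcal{V}$. Each entry of $\mathbf{\Phi}$ is thus at least a product of $B$ positive weights, and exceeds $\beta$. The bounds on $N\beta$ and $w_j(k+B)$ follow from $\mathbf{1}^T\mathbf{\Phi}=\mathbf{1}^T$ and $\mathbf{1}^T\mathbf{w}(k)=N$. Finally, $\mathbf{\Phi}\mathbf{z}=(\mathbf{\Phi}-\beta\mathbf{1}\mathbf{1}^T)\mathbf{z}$, and the matrix in parentheses is nonnegative with column sums $1-N\beta$. \hfill$\blacksquare$

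\begin{Theorem}\label{thm_conv}
Let Assumptions \ref{as_conn}--\ref{as_bound} hold, and put $\gamma=(1-N\varepsilon^B)^{1/B}\in(0,1)$. There is a constant $C$ such that every execution of Algorithm 1 satisfies $\|\boldsymbol{\pi}(k)-\bar{x}^0\mathbf{1}\|_2\leq C\gamma^k$ for all $k\geq0$.
\end{Theorem}

{\it Proof}: Let $\rho=\mathbf{1}^T\mathbf{s}(K+1)/N$. For $k>K$, the vector $\mathbf{z}(k)=\mathbf{s}(k)-\rho\mathbf{w}(k)$ has sum zero and obeys $\mathbf{z}(k+1)=\mathbf{P}(k)\mathbf{z}(k)$. Since $\mathbf{s}(K+1)\in[0,1)^N$, we have $\|\mathbf{z}(K+1)\|_1\leq2N$. For $k\geq K+B$, Lemma \ref{lem_mix} then gives
\begin{equation}\label{eq_ratio}
\Big|\frac{Ns_j(k)}{w_j(k)}-N\rho\Big|\leq\frac{\|\mathbf{z}(k)\|_1}{\beta}\leq\frac{2N}{\beta}\gamma^{k-K-B}.
\end{equation}
By (\ref{eq_init}), the number $\eta=\mathbf{1}^T\mathbf{s}(0)$ lies in $[\frac1N,1-\frac1N]$ and satisfies $\bar{x}^0=\frac{b-a}{N-2}(N\eta-1)+a$. The masks cancel when (\ref{eq_balance}) is summed over $j$, so $\fr(N\rho)=\eta$. For every real $y$,
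\[
|\fr(y)-\eta|\leq N|y-N\rho|.
\]
Indeed, if $|y-N\rho|<1/N$, then $y$ and $N\rho$ have the same integer part, and otherwise the right side is at least one. With $L=N(b-a)/(N-2)$, we obtain
\[
|\pi_j(k)-\bar{x}^0|\leq 2LN^2\beta^{-1}\gamma^{k-K-B}
\]
for $k\geq K+B$. This also holds for smaller $k$, because the left side never exceeds $L$. Take $C=2LN^{5/2}\beta^{-1}\gamma^{-K-B}$. \hfill$\blacksquare$

\begin{Remark}
Since $\gamma<(1-\varepsilon^B)^{1/B}$, this implies \cite[Theorem 1]{gw}.
\end{Remark}

\subsection{Confidentiality Analysis}

We now come to the main result, \cite[Theorem 2]{gw}. Assumptions \ref{as_conn}--\ref{as_bound} are not needed for it. Formula (\ref{eq_init}) makes sense for all real initial values, so we allow all of them.

\begin{Theorem}\label{thm_conf}
In Algorithm 1, let agents $i,l\notin\mathcal{A}$ be joined by an edge, in either direction, at some iteration $k^*\leq K$. Then any $\mathbf{x}^0,\tilde{\mathbf{x}}^0\in\mathbb{R}^N$ with
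\[
x_i^0+x_l^0=\tilde{x}_i^0+\tilde{x}_l^0,\qquad x_j^0=\tilde{x}_j^0\ \text{ for } j\notin\{i,l\}
\]
are indistinguishable to $\mathcal{A}$.
\end{Theorem}

{\it Proof}: The statement is symmetric in $i$ and $l$, so suppose that $l$ sends the mask $r=\Delta s_{il}(k^*)$ to $i$. By (\ref{eq_init}), there is a constant $\delta$ with
\[
\tilde{s}_i(0)=s_i(0)+\delta,\qquad \tilde{s}_l(0)=s_l(0)-\delta.
\]
Run the algorithm from $\mathbf{x}^0$. Then run it from $\tilde{\mathbf{x}}^0$ with the same weights and masks, except that $r$ is replaced by
\begin{equation}\label{eq_shift}
\tilde{r}=\fr(r-\delta).
\end{equation}
Like $r$, the variable $\tilde{r}$ is uniform on $[0,1)$ and independent of the collection of all other masks and weights. The second run is therefore a correctly distributed execution from $\tilde{\mathbf{x}}^0$. It suffices to show that the two runs produce the same $\mathcal{I}$.

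All values $w_j(k)$ and $\Delta w_{mj}(k)$ agree, as they depend only on the weights. An agent outside $\{i,l\}$ has the same initial state in both runs, and sends and receives the same masks. By (\ref{eq_balance}), its records agree through iteration $K$, and so does its state at time $K+1$. For $i$ and $l$, the only terms of (\ref{eq_balance}) with $k=K$ that have changed are the initial state and $r$, and these changes cancel:
\begin{align*}
\tilde{s}_i(0)+\tilde{r}&\equiv s_i(0)+r \pmod 1,\\
\tilde{s}_l(0)-\tilde{r}&\equiv s_l(0)-r \pmod 1.
\end{align*}
Hence $\tilde{\mathbf{s}}(K+1)=\mathbf{s}(K+1)$. From time $K+1$ on, the runs apply the same weights to the same states, so they coincide. As $i,l\notin\mathcal{A}$, they produce the same $\mathcal{I}$. \hfill$\blacksquare$

\begin{Remark}
The shift (\ref{eq_shift}) replaces both \cite[Lemma 2]{gw} and the conditional density calculation that follows it there. That calculation accounts for the dependence between observations made before and after time $K+1$. Here the entire records are equal, so the dependence never has to be described.
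\end{Remark}

\begin{Remark}
The runs differ only in $r$ and in the local data of $i$ and $l$ through iteration $K$. The conclusion therefore persists if $\mathcal{I}$ is enlarged by all weights, all states from time $K+1$ on, and every transmitted number other than $r$.
\end{Remark}

Let $\mathcal{H}$ be the undirected graph on $\mathcal{V}\setminus\mathcal{A}$ in which two agents are adjacent if an edge joins them at some iteration $k\leq K$. Repeated use of Theorem \ref{thm_conf} gives the counterpart, for Algorithm 1, of the guarantees in \cite{gkc1,gkc2}.

\begin{Corollary}\label{cor_comp}
If $\mathbf{x}^0$ and $\tilde{\mathbf{x}}^0$ agree on $\mathcal{A}$ and have equal sums on each connected component of $\mathcal{H}$, then they are indistinguishable to $\mathcal{A}$.
\end{Corollary}

{\it Proof}: Choose a root in each component. For every other honest agent $j$, move the amount $x_j^0-\tilde{x}_j^0$ from $j$ to its root along a path of $\mathcal{H}$, one edge at a time. By Theorem \ref{thm_conf}, no step changes the distribution of $\mathcal{I}$. The final vector agrees with $\tilde{\mathbf{x}}^0$ away from the roots, and also at the roots because the component sums are equal. \hfill$\blacksquare$

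In particular, if $\mathcal{H}$ is connected, every alteration of the honest values that keeps their total is undetectable. We next show that the coalition does learn the sum of any group that it surrounds. The proof follows the accounting of incoming and outgoing messages in \cite[Theorem 3]{gw}, which treats a single agent and in that case needs only finitely many iterations.

\begin{Theorem}\label{thm_leak}
Let Assumptions \ref{as_conn}--\ref{as_bound} hold, and let $\mathcal{A}$ and $\mathcal{S}\subset\mathcal{V}\setminus\mathcal{A}$ be nonempty. Suppose that, at every iteration, all in-neighbors and out-neighbors of agents in $\mathcal{S}$ lie in $\mathcal{S}\cup\mathcal{A}$. Then, under Algorithm 1, $\mathcal{I}$ determines $\sum_{j\in\mathcal{S}}x_j^0$.
\end{Theorem}

{\it Proof}: Let a subscript $\mathcal{S}$ denote summation over $j\in\mathcal{S}$. Messages inside $\mathcal{S}$ cancel in $d_{\mathcal{S}}(k)$, and the remaining ones are sent or received by $\mathcal{A}$. The coalition thus knows every $d_{\mathcal{S}}(k)$. Starting from $w_{\mathcal{S}}(0)=|\mathcal{S}|$, it knows every $w_{\mathcal{S}}(k)$ for the same reason. By (\ref{eq_ratio}), it also knows $\rho=\lim_{k}s_m(k)/w_m(k)$, where $m\in\mathcal{A}$.

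For $k>K$ we have $s_{\mathcal{S}}(k+1)=s_{\mathcal{S}}(k)+d_{\mathcal{S}}(k)$. Since $\mathbf{z}(k)\to\mathbf{0}$ by (\ref{eq_ratio}), the coalition can determine
\[
s_{\mathcal{S}}(K+1)=\lim_{k\to\infty}\Big(\rho\,w_{\mathcal{S}}(k)-\sum_{t=K+1}^{k-1}d_{\mathcal{S}}(t)\Big).
\]
Because $0<s_{\mathcal{S}}(0)<1$, identity (\ref{eq_balance}) gives
\[
s_{\mathcal{S}}(0)=\fr\Big(s_{\mathcal{S}}(K+1)-\sum_{t=0}^{K}d_{\mathcal{S}}(t)\Big).
\]
Inverting (\ref{eq_init}) yields the required sum. \hfill$\blacksquare$

\begin{Remark}
Suppose that Assumptions \ref{as_conn} and \ref{as_T} hold, that $\mathcal{A}\neq\emptyset$, and that no edge ever joins two different components of $\mathcal{H}$. By Corollary \ref{cor_comp} and Theorem \ref{thm_leak}, two vectors in $[a,b]^N$ that agree on $\mathcal{A}$ are then indistinguishable if and only if their component sums agree.
\end{Remark}

\section{Results Validation}

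We illustrate the results on an example that can be checked by hand. Let $N=5$, $\mathcal{A}=\{5\}$, and $K=1$. Messages travel along $5\to2\to1\to5$ at even iterations and along $5\to4\to3\to5$ at odd ones, so Assumptions \ref{as_conn} and \ref{as_T} hold with $T=2$. Take $[a,b]=[0,12]$, which gives $s_j(0)=0.04+x_j^0/100$.

First compare $\mathbf{x}^0=[2,9,4,7,3]^T$ with $\tilde{\mathbf{x}}^0=[10,1,4,7,3]^T$. Here $i=1$, $l=2$, and $\delta=0.08$. Table \ref{tab_run} shows one choice of masks at iteration $0$, together with its image under (\ref{eq_shift}). The two runs reach the same states after this iteration, and agent $5$ sees no difference between them.

\begin{table}[h]
\centering
\caption{Two executions related by the shift of one mask}
\label{tab_run}
\begin{tabular}{lcc}
\hline
 & From $\mathbf{x}^0$ & From $\tilde{\mathbf{x}}^0$\\
\hline
$s_1(0),\ s_2(0)$ & $0.06,\ 0.13$ & $0.14,\ 0.05$\\
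Mask $5\to2$ & $0.62$ & $0.62$\\
Mask $2\to1$ & $\mathbf{0.03}$ & $\mathbf{0.95}$\\
Mask $1\to5$ & $0.71$ & $0.71$\\
$s_1(1),\ s_2(1)$ & $0.38,\ 0.72$ & $0.38,\ 0.72$\\
\hline
\end{tabular}
\end{table}

Next compare $\mathbf{x}^0$ with $[3,9,3,7,3]^T$. The honest total is $22$ in both cases, and every honest agent has an honest neighbor by iteration $K$. Nevertheless, Theorem \ref{thm_leak} with $\mathcal{S}=\{1,2\}$ shows that agent $5$ learns whether the first two values add up to $11$ or to $12$. Thus \cite[Theorem 2]{gw} would be false if it were read as permitting every alteration that keeps the honest total.

\section{Conclusions}

We derived the confidentiality theorem of Gao and Wang from the shift of a single mask. If two honest agents communicate during the masking phase, this shift absorbs any transfer between their initial values and leaves the records of an honest-but-curious coalition unchanged. Repeating it covers each connected group of honest agents in that phase. Under the boundedness and connectivity assumptions, one contraction estimate gives geometric convergence and shows that the sum of a group surrounded by the coalition is disclosed.

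\end{document}
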